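# Sample Adaptive MCMC Learns Nearly Gaussian Targets in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample Adaptive MCMC (SA-MCMC) fits a Gaussian to a state of $N$ points, draws a new point from it, and discards one of the $N+1$. It is meant to find a good proposal without tuning, but existing theory does not say how long this takes. We prove polynomial bounds for the full-covariance algorithm on nearly Gaussian log-concave targets in $\mathbb R^d$. Let the initialization density be at most $e^{\Delta}$ times the target. Up to logarithmic factors, we assume that $N\gtrsim(d+\Delta)^2$ and that the Hessian of the log density has relative variation at most $1/(d+\Delta)$ within $\sqrt{d+\Delta}$ standard deviations of the mode. SA-MCMC then learns its proposal to constant accuracy in $O(N\Delta)$ density evaluations and mixes in $\tilde O(N+N^2\Delta)$. Afterwards it estimates means of bounded functions at $O(\log N)$ evaluations per effective sample, up to a small additive error. If the Hessian condition with $\Delta=0$ holds around every point, a Gaussian scale-mixture proposal has spectral gap at least $c/(N\log N)$, which is optimal up to the logarithm. For Gaussian targets and $N\ge100d$, we also show that the plain Gaussian proposal needs $N\gtrsim d^2/\log d$ to mix in polynomial time, and that its spectral gap is at most $CNe^{-cd}$.

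## 1 Introduction

An MCMC method that proposes from a global approximation of the target $\pi$ can produce one nearly independent sample per density evaluation. The difficulty is finding the approximation. In dimension $d$, a Gaussian proposal whose variance is wrong by a constant factor has exponentially small overlap with a Gaussian target. A sampler that learns from accepted draws may then have almost nothing to learn from.

Zhu [1] introduced SA-MCMC to remove this difficulty. It is a reversible Markov chain for $\pi^{\otimes N}$ that uses no gradients, step size or adaptation schedule. On regression posteriors of dimension up to 55, the experiments in [1] show it recovering from badly scaled initializations and then accepting up to 99% of its proposals. The theorems in [1] do not explain this. One gives ergodicity without a rate, for diagonal covariances. The other gives a rate that is exponentially small in $N$. It also assumes that the ratio of proposal to target is bounded above and below uniformly over states, which fails for the Gaussian family on $\mathbb R^d$.

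In this paper, we prove that SA-MCMC adapts in polynomial time on nearly Gaussian log-concave targets, starting from distributions that may have exponentially small overlap with the target. After burn-in, the number of evaluations per effective sample is logarithmic in $N$. For starts with $\Delta=O(d)$, the number of points needed is $d^2$ up to logarithms. We also show that the plain Gaussian proposal has exponentially deep traps. If the target is locally nearly Gaussian everywhere, a scale mixture of vanishing extra weight removes all such traps.

## 2 Related work

Adaptive Metropolis [2] and adaptive independent Metropolis-Hastings [3] learn from the history of the chain. The geometric rate in [3] assumes that the proposals dominate a multiple of the target, so it does not bound the cost of finding such a proposal. Brown [4] quantifies the exponential cost of a fixed, mismatched independence proposal.

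Clarté et al. [5] and Lindsey et al. [6] prove convergence of mean-field limits of ensemble Metropolis methods. Tan and Chen prove geometric ergodicity [7] and affine-invariant mean-field rates [8] for ensemble Langevin dynamics, which uses gradients and local moves. Belloni and Chernozhukov [9] give polynomial bounds for non-adaptive random walks on nearly Gaussian posteriors, under weaker regularity than ours. Hird et al. [10] and Hofgard and Lindsey [11] analyze staged schemes that learn a preconditioner for a local sampler. To our knowledge, no polynomial bound was known for SA-MCMC, or for another reversible ensemble chain that must learn a global proposal from a cold start.

Our proofs build on several known ideas. Adding and then deleting a point is a data augmentation chain [12]. Combining a Hardy-type inequality with local mixing follows Bakry et al. [13]. We compare Dirichlet forms as in [14], using a chain that resembles a kinetically constrained model [15]. Bounding time averages by entropy dissipation appears in [16, 17], and discarding rarely visited states goes back to [18]. Safeguarding a proposal with a mixture is standard [19] and is suggested in [1]. The new ingredients are a Hardy-type inequality derived from moment matching, and a coupling in which blocked moves decrease the distance between the chains.

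## 3 Sample Adaptive MCMC in high dimension

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^d$, where $U$ is convex and $C^2$, with minimum $U^*$ at $\theta^*$. Write $\Pi=\pi^{\otimes N}$ and $L=\log N$. The letters $c,C,N_0$ denote positive absolute constants, and $\tilde O$ hides powers of $L$.

A state $S=(\theta_1,\dots,\theta_N)$ has mean $\mu(S)$ and covariance $\Sigma(S)$, computed with divisor $N$. We ignore the order of the points, so all functions of the state are symmetric. The algorithm of [1] draws the points of $S^{(0)}$ independently from $q_0$ and repeats two steps.

1. Draw $\theta_{N+1}\sim q(\cdot|S)$. Let $T=(\theta_1,\dots,\theta_{N+1})$, and let $T_{-n}$ be $T$ without $\theta_n$.
2. Move to $T_{-n}$, for $1\le n\le N+1$, with probability proportional to $\lambda_n=q(\theta_n|T_{-n})/\pi(\theta_n)$.

An iteration uses one new evaluation of the unnormalized density. The *Gaussian proposal* is $q(\cdot|S)=\phi_S:=\mathcal N(\mu(S),\Sigma(S))$.

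The reason for adaptation is simplest when $\pi$ is Gaussian. Then $\log(\phi_S/\pi)$ is quadratic. Since $\phi_S$ matches the first two moments of $S$,

$$\frac1N\sum_{n=1}^N\log\frac{\phi_S(\theta_n)}{\pi(\theta_n)}=\mathbb E_{\theta\sim\phi_S}\log\frac{\phi_S(\theta)}{\pi(\theta)}.$$

However poor the fit, a new point has the same average log weight as the points it competes with. Our proof shows that a poor fit therefore forces the law of the chain to lose relative entropy at a constant rate.

**Theory** Let $P$ be the transition operator on $L^2(\Pi)$ and let $\mathcal E(g)=\langle g,(I-P)g\rangle$. The spectral gap is $\inf_g\mathcal E(g)/\mathrm{Var}_\Pi(g)$. Write $\mathbb E_T$ for expectation under $T\sim\pi^{\otimes(N+1)}$, and $\mathrm{Ent}(f)=\int f\log f\,d\Pi$ for a density $f$. The following proposition is proved in Appendix 1.

**Proposition 1.** *For any positive proposal density, $P$ is positive semidefinite and*

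$$\mathcal E(g)=\mathbb E_T\ \min_{y\in\mathbb R}\ \frac1{N+1}\sum_{n=1}^{N+1}\lambda_n\,\big(g(T_{-n})-y\big)^2. \tag{1}$$

*The spectral gap is at most $1/N$, and $\mathrm{Ent}(f)-\mathrm{Ent}(Pf)\ge\mathcal E(\sqrt f)$ for every bounded density $f$.*

Write $\|u\|_H^2=u^\top Hu$. Call a point $m$ *$(R,\eta)$-regular* if $H=\nabla^2U(m)$ is positive definite and

$$(1-\eta/R^2)H\preceq\nabla^2U(x)\preceq(1+\eta/R^2)H\qquad\text{whenever }\|x-m\|_H\le R.$$

This condition is affine invariant, and a Gaussian target satisfies it at every point. We use three assumptions.

*(A1) $N\ge N_0$, $\ 0<\eta\le L^{-7}$, and $dL^4\le R^2\le\sqrt{\eta N}$.*

*(A2) The mode $\theta^*$ is $(2R,\eta)$-regular.*

*(A3) $q_0\le e^{\Delta}\pi$.*

Our first theorem concerns the full-covariance algorithm of [1] without modification. Its proof is in Appendices 2 to 4.

**Theorem 1.** *Use the Gaussian proposal and let $0<\varepsilon\le1/2$. Assume (A1)–(A3) and $R^2\ge(d+\Delta)L^3\log(N/\varepsilon)$. Then:*

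*(1) For $1\le k\le N^3$,*
$$\frac1k\sum_{j=0}^{k-1}\mathbb E\,\|\phi_{S^{(j)}}-\pi\|_{\rm TV}^2\le C\Big(\frac{N\Delta}{k}+\eta\Big).$$

*(2) The law of $S^{(k)}$ is within $\varepsilon$ of $\Pi$ in total variation whenever*
$$k\ge CNL\big(N\Delta+\log(1/\varepsilon)\big).$$

*(3) For such $k$, every $k_1\ge1$ and every function $h$ with $|h|\le1$,*
$$\mathbb E\Big(\frac1{k_1N}\sum_{j=k+1}^{k+k_1}\sum_{n=1}^Nh(\theta_n^{(j)})-\int h\,d\pi\Big)^2\le\frac{CL\,\mathrm{Var}_\pi(h)}{k_1}+C\varepsilon.$$

*Remark* 1. For $\eta=L^{-7}$ and $\varepsilon=N^{-10}$, one can take $R^2=11(d+\Delta)L^4$ whenever $N\ge121(d+\Delta)^2L^{15}$. An initialization within $\varepsilon/N$ of one satisfying (A3), in total variation, adds at most $\varepsilon$ to the error in (2). This allows truncation of an overdispersed $q_0$.

In Theorem 1, a worse start requires more points. A scale mixture removes this dependence. The diagonal-covariance experiments in [1] mix the scales $\frac12,1,2$. We use a longer range of scales with the full covariance:

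$$q(\cdot|S)=\sum_{j=-J}^{J}p_j\,\mathcal N\big(\mu(S),2^j\Sigma(S)\big),\qquad J=\lceil5\log_2N\rceil,\quad p_0\ge\tfrac12,\quad p_j\ge N^{-1/2}. \tag{2}$$

The weights are fixed and sum to one. Those with $j\ne0$ may total as little as $O(L/\sqrt N)$. The next theorem is proved in Appendix 5.

**Theorem 2.** *Use the proposal (2) and assume (A1).*

*(1) If every point is $(2R,\eta)$-regular, the spectral gap is at least $c/(NL)$.*

*(2) Assume (A3) with any $\Delta$, and suppose only that every $m$ with $U(m)\le U^*+4(d+\Delta)$ is $(2R,\eta)$-regular. Then the conclusion of Theorem 1(2) holds for $e^{-N/2}\le\varepsilon\le1/2$.*

Our last theorem, proved in Appendix 6, shows that Theorem 2(1) fails without the mixture and that the exponent in $N\gtrsim d^2$ is sharp for Theorem 1.

**Theorem 3.** *Let $\pi$ be Gaussian, use the Gaussian proposal, and let $N\ge100d$.*

*(1) The spectral gap is at most $CNe^{-cd}$.*

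*(2) At stationarity, a proposal is accepted with probability at most $CNe^{-cd^2/N}$. Moreover, for some $q_0$ satisfying (A3) with $\Delta\le2/N$, the law of $S^{(k)}$ is at distance at least $\frac12-CkNe^{-cd^2/N}$ from $\Pi$ in total variation, for all $k$.*

## 4 Examples

**Initialization at the mode** Suppose $(b/\kappa)I\preceq\nabla^2U\preceq bI$ with $\kappa\ge2$. The standard start $q_0=\mathcal N(\theta^*,I/b)$ satisfies (A3) with $\Delta=\frac d2\log\kappa$ [22]. Under (A2), Theorem 1 applies with $N=\tilde O(d^2\log^2\kappa)$. The proposal is learned in $\tilde O(d^3\log^3\kappa)$ evaluations and the whole state mixes in $\tilde O(d^5\log^5\kappa)$.

**Self-concordant targets** Suppose $\nabla^2U\succ0$ and $|D^3U(x)[u,u,u]|\le2\beta\|u\|_{\nabla^2U(x)}^3$ for all $x,u$. Hessians at local distance $r<1/\beta$ then agree within factors $(1-\beta r)^{\pm2}$ [20]. Every point is thus $(2R,\eta)$-regular if $\beta\le c\eta R^{-3}$. Theorem 2 applies with $N=\tilde O(d^2)$ when $\beta\le d^{-3/2}/\mathrm{polylog}(N)$.

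**Bayesian logistic regression** Take covariates $a_i$ and a Gaussian prior. The Hessians at $x$ and $m$ agree within a factor $\exp(\max_i|a_i^\top(x-m)|)$, because the logarithm of the second derivative of the logistic loss is 1-Lipschitz [21]. So $m$ is $(2R,\eta)$-regular if

$$\max_i\|a_i\|_{\nabla^2U(m)^{-1}}\le\eta/(16R^3).$$

Theorem 1 needs this only at the mode. If the left side there is $O(\sqrt{d/n_{\rm obs}})$ and $\Delta=\tilde O(d)$, then $n_{\rm obs}\ge d^4\,\mathrm{polylog}(N)$ observations suffice.

## 5 Discussion

On nearly Gaussian targets, the substitution rule is enough to learn a global proposal in polynomial time while keeping $\Pi$ exactly invariant. The conditioning of the target enters only through $\Delta$.

The assumptions are restrictive. They put $\pi$ within $O(\eta)$ of its Laplace approximation, although the algorithm is not given that approximation and its error can be far smaller than $\eta$. We count density evaluations, and the linear algebra costs a further $\tilde O(Nd^2)$ per iteration [1]. The constants and logarithmic exponents are not optimized. We do not know whether the mixing time is of the same order as the learning time $N\Delta$, and we do not treat diagonal covariances.

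## References

[1] M. H. Zhu. Sample Adaptive MCMC. *NeurIPS*, 2019.

[2] H. Haario, E. Saksman, J. Tamminen. An adaptive Metropolis algorithm. *Bernoulli*, 2001.

[3] L. Holden, R. Hauge, M. Holden. Adaptive independent Metropolis-Hastings. *Ann. Appl. Probab.*, 2009.

[4] A. Brown. Convergence of independence Metropolis-Hastings algorithms in high dimensions: iteration lengths, cutoff profiles, and diagnostic unreliability. arXiv:2610.34531.

[5] G. Clarté, A. Diez, J. Feydy. Collective proposal distributions for nonlinear MCMC samplers: mean-field theory and fast implementation. arXiv:1909.08988.

[6] M. Lindsey, J. Weare, A. Zhang. Ensemble Markov chain Monte Carlo with teleporting walkers. arXiv:2106.02686.

[7] H. Y. Tan, Y. Chen. Geometric ergodicity of affine invariant ensemble Langevin and its discrete time variants. arXiv:2609.03326.

[8] H. Y. Tan, Y. Chen. Affine invariant exponential convergence for covariance preconditioned mean-field Langevin. arXiv:2612.12191.

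[9] A. Belloni, V. Chernozhukov. On the computational complexity of MCMC-based estimators in large samples. *Ann. Statist.*, 2009.

[10] M. Hird, F. Maire, J. Negrea. A non-asymptotic analysis for learning and applying a preconditioner in MCMC. arXiv:2602.10714.

[11] J. Hofgard, M. Lindsey. Efficient mass matrix estimation with Gaussian cooling. arXiv:2610.04806.

[12] J. S. Liu, W. H. Wong, A. Kong. Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika*, 1994.

[13] D. Bakry, F. Barthe, P. Cattiaux, A. Guillin. A simple proof of the Poincaré inequality for a large class of probability measures. *Electron. Commun. Probab.*, 2008.

[14] P. Diaconis, L. Saloff-Coste. Comparison theorems for reversible Markov chains. *Ann. Appl. Probab.*, 1993.

[15] N. Cancrini, F. Martinelli, C. Roberto, C. Toninelli. Kinetically constrained spin models. *Probab. Theory Related Fields*, 2008.

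[16] K. Balasubramanian, S. Chewi, M. A. Erdogdu, A. Salim, M. Zhang. Towards a theory of non-log-concave sampling. *COLT*, 2022.

[17] K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, D. X. Wu. Locally stationary distributions. *FOCS*, 2024.

[18] L. Lovász, M. Simonovits. Random walks in a convex body and an improved volume algorithm. *Random Structures Algorithms*, 1993.

[19] T. Hesterberg. Weighted average importance sampling and defensive mixture distributions. *Technometrics*, 1995.

[20] Y. Nesterov, A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[21] F. Bach. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.

[22] R. Dwivedi, Y. Chen, M. J. Wainwright, B. Yu. Log-concave sampling: Metropolis-Hastings algorithms are fast. *JMLR*, 2019.

[23] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

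[24] I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

[25] H. J. Brascamp, E. H. Lieb. On extensions of the Brunn-Minkowski and Prékopa-Leindler theorems. *J. Funct. Anal.*, 1976.

# Supplementary Material

## Appendix 1: Proof of Proposition 1, and preliminaries

*Proof of Proposition 1.* By the definition of $\lambda_n$, any integrable $F(S,\theta)$ satisfies

$$\mathbb E_T\,\frac1{N+1}\sum_n\lambda_nF(T_{-n},\theta_n)=\iint F(S,\theta)\,q(\theta|S)\,d\theta\,\Pi(dS). \tag{3}$$

Put $g_n=g(T_{-n})$, $\bar\lambda=\sum_n\lambda_n/(N+1)$ and $\bar g=\sum_n\lambda_ng_n/\sum_n\lambda_n$. Since $Pg(S)$ is the mean of $\bar g$ over the proposal, (3) gives $\langle g,Pg\rangle=\mathbb E_T[\bar\lambda\bar g^2]\ge0$. It also gives $\|g\|_2^2=\mathbb E_T\sum_n\lambda_ng_n^2/(N+1)$. Subtracting yields (1), with minimizer $y=\bar g$.

For the gap, take $g(S)=\sum_{n\le N}h(\theta_n)$, where $h=\pm1$ has mean zero. Its variance is $N$. Choosing $y=\sum_{n\le N+1}h(\theta_n)$ in (1) gives $\mathcal E(g)\le1$.

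Finally, Jensen's inequality gives $\mathrm{Ent}(Pf)\le\mathbb E_T[\bar\lambda\bar f\log\bar f]$. Therefore

$$\mathrm{Ent}(f)-\mathrm{Ent}(Pf)\ge\mathbb E_T\frac1{N+1}\sum_n\lambda_n\Big(f_n\log\frac{f_n}{\bar f}-f_n+\bar f\Big).$$

The bracket is at least $(\sqrt{f_n}-\sqrt{\bar f})^2$, and (1) completes the proof. $\square$

**Conventions.** Appendices 2 to 5 assume (A1) and (A2), with $N_0$ large enough that $1/L$ is below any fixed constant needed. Put

$$K=R^2/L^2\ge dL^2,$$

and note that $1/N\le R^4/N\le\eta$. A quantity is *negligible* if it is at most $Ce^{-cL^2}$. Multiplying by a fixed power of $N$ preserves this. Write $\mathcal E_0$ for the Dirichlet form of the Gaussian proposal. The weights $\lambda_n$ are affine invariant, so we may change coordinates freely.

**Standard facts.**

(F1) A polynomial $\xi$ of degree at most two in a Gaussian vector satisfies $\mathbb E\xi^4\le81(\mathbb E\xi^2)^2$ and $\mathbb P(|\xi|>u\sqrt{\mathbb E\xi^2})\le Ce^{-cu}$ [23]. In particular, a Gaussian vector $\theta$ satisfies $\mathbb P(|\theta|^2>u\,\mathbb E|\theta|^2)\le Ce^{-cu}$.

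(F2) Let $W_1,\dots,W_N$ be i.i.d. in a Hilbert space, with $\|W_1\|\le s_\infty$ and $\mathbb E\|W_1\|^2\le s_2^2$. With probability at least $1-2e^{-u}$, their average is within $C(s_2\sqrt{u/N}+s_\infty u/N)$ of its mean [24].

(F3) For a density proportional to $e^{-U}$ on a ball where $\nabla^2U\succ0$, every $C^1$ function $f$ satisfies $\mathrm{Var}f\le\mathbb E[\nabla f^\top(\nabla^2U)^{-1}\nabla f]$ [25].

(F4) $\mathbb E_\pi e^{(U-U^*)/2}\le2^d$. This follows by integrating, since $U(\theta^*+x/2)-U^*\le(U(\theta^*+x)-U^*)/2$.

**The effect of one substitution.** Write $\hat x=(1,x)\in\mathbb R^{d+1}$ and $M(S)=N^{-1}\sum_n\hat\theta_n\hat\theta_n^\top$. Then $\det M(S)=\det\Sigma(S)$ and

$$\log\phi_S(x)=\text{const}-\tfrac12\log\det M(S)-\tfrac12\hat x^\top M(S)^{-1}\hat x.$$

Let $S'$ be $S$ with $\theta_n$ replaced by $\theta$. Set $z_n=\Sigma^{-1/2}(\theta_n-\mu)$ and $z=\Sigma^{-1/2}(\theta-\mu)$, using the mean and covariance of $S$. Since $N^{-1}\sum_n\hat z_n\hat z_n^\top=I$, we have $|\hat z_n|^2\le N$. Two rank-one updates give

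$$\frac{\det M(S')}{\det M(S)}=\Big(1+\frac{|\hat z|^2}N\Big)\Big(1-\frac aN\Big),\qquad\hat\theta_n^\top M(S')^{-1}\hat\theta_n=\frac a{1-a/N},\qquad a:=|\hat z_n|^2-\frac{(\hat z_n^\top\hat z)^2}{N+|\hat z|^2}. \tag{4}$$

Under (A1), it follows that

$$|\log\phi_{S'}(\theta_n)-\log\phi_S(\theta_n)|\le CR^4/N\le C\eta\qquad\text{if }|z_n|,|z|\le4R. \tag{5}$$

## Appendix 2: Proof of a Hardy-type inequality

Let $S$ be a state whose mean $m$ is $(R,\eta)$-regular. *Local coordinates* are those with $m=0$ and $\nabla^2U(0)=I$. In these coordinates, put

$$b=\nabla U(0),\qquad\sigma^2=b^\top\Sigma b,\qquad v^2=\sigma^2+\tfrac12\|\Sigma-I\|_F^2.$$

The number $v=v(S)$ measures how badly the proposal fits. Call $S$ *tight* if its mean is $(R,\eta)$-regular and

$$\text{(T1)}\quad\max_nU(\theta_n)\le U(m)+K,\qquad\qquad\text{(T2)}\quad\sigma\le50K.$$

The quadratic $Q(x)=U(0)+b^\top x+|x|^2/2$ is within $\eta/2$ of $U$ on $\{|x|\le R\}$. Regularity and convexity give, for all $x$,

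$$\rho(x):=U(x)-U(0)-b^\top x\ge\tfrac13|x|\min(|x|,R). \tag{6}$$

Suppose (T1) holds. Then $N^{-1}\sum_n\rho(\theta_n)\le K$. A point with $|\theta_n|>R$ satisfies

$$-b^\top\theta_n\ge\rho(\theta_n)-K\ge R|\theta_n|/4. \tag{7}$$

Squaring (7) for these points and using (6) for the others gives

$$\frac1N\sum_{|\theta_n|>R}|\theta_n|^2\le\frac{16\sigma^2}{R^2},\qquad\operatorname{tr}\Sigma\le3K+\frac{16\sigma^2}{R^2}. \tag{8}$$

In particular, tight states have $\operatorname{tr}\Sigma\le4K$.

**Lemma 1.** *For every $g\in L^2(\Pi)$,*

$$c\int_{\rm tight}\min(v^2,1)\,g^2\,d\Pi\le\mathcal E_0(g)+C\eta\|g\|_2^2+\int_{\text{not tight}}g^2\,d\Pi.$$

*Proof.* **Step 1: a general inequality.** For absolute constants $A_0\ge4$ and $0<\alpha\le1/2$ chosen below, let

$$\psi(s)=\min(e^s-1,A_0),\qquad\chi(s)=\frac{\alpha\psi(s)}{1+\alpha\psi(s)}.$$

Both functions are nondecreasing and Lipschitz, and $|\chi|\le1$. With $s_n=\log(\bar\lambda/\lambda_n)$, we have $\sum_n\lambda_n\psi(s_n)\le\sum_n(\bar\lambda-\lambda_n)=0$. Completing the square in $y$ gives

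$$(g_n-y)^2\ge g_n^2\,\chi(s_n)-\alpha y^2\psi(s_n).$$

Multiply by $\lambda_n$, sum, and use (1) and (3). We obtain

$$\mathcal E_0(g)\ge\int g^2V\,d\Pi,\qquad V(S)=\mathbb E_{\theta_{N+1}\sim\phi_S}\,\chi(s_{N+1}).$$

Since $V\ge-1$, it remains to show that $V\ge c\min(v^2,1)-C\eta$ on tight states.

**Step 2: moment matching.** Fix a tight state, use local coordinates, and write $\theta=\theta_{N+1}=\Sigma^{1/2}z$. The function $\ell=Q+\log\phi_S$ is quadratic, so

$$\bar\ell:=N^{-1}\sum_{n\le N}\ell(\theta_n)=\mathbb E\,\ell(\theta).$$

Thus $\xi=\bar\ell-\ell(\theta)$ is a centered quadratic polynomial in $z$. Its variance is $v^2$.

Let $w_n=U(\theta_n)+\log\phi_S(\theta_n)$ for $n\le N$, with average $\bar w$. We have $U-Q\ge-\eta/2$ on $\{|x|\le R\}$ and $U-Q\ge-|x|^2/2$ everywhere. By (8) and (T2),

$$\bar w\ge\bar\ell-\eta/2-\zeta,\qquad\zeta:=8\sigma^2/R^2\le CL^{-2}\min(v,v^2).$$

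The average of the $U(\theta_n)$ is at least $U(0)$, and the average of the $|z_n|^2$ is $d$. So (T1) gives $w_n-\bar w\le K-(R^2-d)/2\le-1$ whenever $|z_n|>R$. Hence

$$\sum_{|z_n|\le R}e^{w_n-\bar w}\ge\sum_{|z_n|\le R}(1+w_n-\bar w)\ge\sum_{n\le N}(1+w_n-\bar w)=N.$$

By (F1), both $|z|\le R$ and $|\theta|\le R$ hold except with negligible probability. In that case (5) gives $\bar\lambda\ge e^{\bar w-C\eta}$, while $\lambda_{N+1}\le e^{\ell(\theta)+\eta/2}$. Therefore $s_{N+1}\ge\xi-\zeta-C\eta$, and

$$V(S)\ge\mathbb E\,\chi(\xi-\zeta)-C\eta.$$

**Step 3: anticoncentration.** By (F1) and Hölder's inequality, $\mathbb E\xi_+=\frac12\mathbb E|\xi|\ge v/18$. The Paley-Zygmund inequality then gives $\mathbb P(\xi\ge c_0v)\ge c_0$ with $c_0=1/1296$.

We have $\psi(s)\ge s+s_+^2/2-s^4/A_0$ for all $s$. Indeed, $u=s+s_+^2/2$ is at most $e^s-1$, and if $u>A_0$ then $u\le u^2/A_0\le s^4/A_0$. Put $c_1=c_0^3/324$ and consider two cases.

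- If $v^2>c_1A_0$, then $\xi-\zeta\ge c_0\sqrt{c_1A_0}/2$ with probability at least $c_0$. For a large enough absolute $A_0$, this gives $\mathbb E\psi(\xi-\zeta)\ge c_0A_0-1\ge1$.
- If $v^2\le c_1A_0$, then $\mathbb E\psi(\xi)\ge c_0^3v^2/2-81v^4/A_0\ge c_0^3v^2/4$. The shift by $\zeta$ costs at most $CL^{-2}v^2$.

Thus $\mathbb E\psi(\xi-\zeta)\ge c\min(v^2,1)$. Also $\mathbb E\psi(\xi-\zeta)^2\le C\min(v^2,1)$, because $|\psi(s)|\le C\min(|s|,1)$ and $\zeta\le v$. Since $\chi\ge\alpha\psi-2\alpha^2\psi^2$, a small enough absolute $\alpha$ completes the proof. $\square$

*Standard coordinates* are those with $\theta^*=0$ and $\nabla^2U(0)=I$. In these coordinates, let $\mathcal B=\{|x|\le2R\}$.

**Lemma 2.** *If $S$ is tight and $v\le1/10$, then in standard coordinates its points lie in $\mathcal B$ and $\|M(S)-I\|_F\le C(v+\eta)$.*

*Proof.* In local coordinates, $\|\Sigma-I\|_F\le\sqrt2v$ and hence $|b|\le2v$. By (7), no point has $|\theta_n|>R$. By (6), $U(x)>U(0)$ for $|x|>3|b|$, so $|\theta^*|\le6v$. Regularity now shows that $H_*=\nabla^2U(\theta^*)$ satisfies $\|H_*-I\|_F\le\sqrt d\,\eta/R^2\le\eta$. The claims follow on applying the map $x\mapsto H_*^{1/2}(x-\theta^*)$. $\square$

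## Appendix 3: Proof of a Poincaré inequality

We use standard coordinates throughout this appendix. Let $\varphi=\mathcal N(0,I)$, and let $\pi_{\mathcal B}$ be $\pi$ conditioned on $\mathcal B$. Outside $\mathcal B$ we have $U-U^*\ge R^2$. By (F4), $\pi(\mathcal B^c)$ is negligible, and so is $\varphi(\mathcal B^c)$. On $\mathcal B$ we have $|U-U^*-|x|^2/2|\le\eta/2$. Consequently

$$|\log(\pi/\varphi)|\le C\eta\quad\text{and}\quad\pi_{\mathcal B}\le2\varphi\qquad\text{on }\mathcal B. \tag{9}$$

For a positive definite $(d+1)\times(d+1)$ matrix $A$, define

$$Y_A(x)=\tfrac12\operatorname{tr}\big[(I-A^{-1})(\hat x\hat x^\top-I)\big].$$

If $A=M(S)$ and $\|A-I\|_F\le2L^{-2}$, the formula for $\log\phi_S$ and (9) give

$$\log(\phi_S/\pi)=Y_A+O(L^{-4})\qquad\text{on }\mathcal B. \tag{10}$$

**Lemma 3.** *(a) If $\|A-I\|_F\le2L^{-2}$, then $\pi_{\mathcal B}(|Y_A|>1)$ is negligible.*

*(b) Let $X\sim\pi_{\mathcal B}^{\otimes N}$. Let $x\in\mathcal B$ be either independent of $X$ or a specified one of its points. Except with negligible probability, $\|M(X)-I\|_F\le L^{-2}$ and $|Y_{M(X)}(x)|\le1$. Also $\mathbb E\|M(X)-I\|_F^2\le C\eta$.*

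*Proof.* (a) Under $\varphi$, $Y_A$ is a centered quadratic with standard deviation $O(L^{-2})$. Apply (F1) and (9).

(b) We first estimate the moments of $\theta\sim\pi_{\mathcal B}$. By (9), the surface integral of $\pi_{\mathcal B}$ over $\partial\mathcal B$ is at most $e^{-R^2}$. For a unit vector $u$, integration by parts therefore gives

$$|\mathbb E\nabla U(\theta)|\le e^{-R^2},\qquad\mathrm{Cov}\big(u^\top\theta,\ u^\top\nabla U(\theta)\big)=1+O(Re^{-R^2}).$$

Since $|\nabla U(\theta)-\theta|\le\eta/R$ on $\mathcal B$, we get $|\mathbb E\theta|\le C\eta/R$. By (F3), both $u^\top\theta$ and $u^\top\nabla U(\theta)$ have variance at most $1+\eta/R^2$. Cauchy-Schwarz supplies the matching lower bound, so $\|\mathrm{Cov}(\theta)-I\|_{\rm op}\le C\eta/R^2$.

Fix $x\in\mathcal B$ and put $Z=M(X)-I$. The moment estimates show that each of

$$Z,\qquad\operatorname{tr}Z,\qquad Z\hat x,\qquad\hat x^\top Z\hat x$$

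has an expectation of norm $O(\eta)$, using the Frobenius norm for $Z$. Each is an average of i.i.d. terms with $s_\infty\le CR^4$ and $s_2\le CR^2$, because $\mathbb E(\hat\theta^\top\hat x)^4\le CR^4$ by (9). This gives $\mathbb E\|Z\|_F^2\le C\eta$.

By (F2) with $u=L^2$, all four quantities have norm $O(L\sqrt\eta)=O(L^{-5/2})$ except with negligible probability. The identity $I-M^{-1}=Z-ZM^{-1}Z$, with $M=M(X)$, then bounds $Y_M(x)$. If $x$ is a point of $X$, replace that point by an independent copy. This changes each of the four quantities by at most $CR^4/N\le C\eta$. $\square$

Define a comparison chain $\tilde P$. It chooses an index $i$ uniformly, draws $y\sim\pi$, and forms $S'$ by replacing $\theta_i$ with $y$. It moves to $S'$ if

$$\phi_S(y)\ge e^{-6}\pi(y)\qquad\text{and}\qquad\phi_{S'}(\theta_i)\ge e^{-6}\pi(\theta_i).$$

Otherwise the move is *blocked*. The condition is symmetric in $S$ and $S'$, so $\tilde P$ is reversible for $\Pi$.

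Put $I_n=1\{\lambda_n\ge e^{-6}\}$. The Dirichlet form of $\tilde P$ is $\tilde{\mathcal E}(g)=\frac12\mathbb E_T[I_1I_2(g_1-g_2)^2]$. Formula (1) is monotone in each $\lambda_n$, and

$$\min_y\sum_nI_n(g_n-y)^2\ge\frac1{N+1}\sum_{i<j}I_iI_j(g_i-g_j)^2.$$

Hence

$$\tilde{\mathcal E}(g)\le2e^6\,\mathcal E_0(g). \tag{11}$$

Let $\mathcal G$ be the set of states with all points in $\mathcal B$ and $\|M(S)-I\|_F\le L^{-3}$. A state in $\mathcal G$ may contain many points that $\tilde P$ cannot replace. The next lemma shows that they do not stay blocked for long.

**Lemma 4.** *There is an integer $t\le CNL$ such that $\|\tilde P^t(S,\cdot)-\Pi\|_{\rm TV}\le CL^{-2}$ for all $S\in\mathcal G$.*

*Proof.* Start $\tilde P$ at $S_0\in\mathcal G$. Run a second chain $X_k$ from $\Pi$, using the same indices and draws but never blocking. It is stationary. At a negligible cost in total variation, we may draw the points of $X_0$ and all new points from $\pi_{\mathcal B}$.

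**Step 1: a distance.** Put $A=M(S_k)$, $B=M(X_k)$ and $D=A-B$. Let $n_k$ be the number of positions at which the chains differ. Define

$$\Phi(B,D)=\tfrac12\big[\operatorname{tr}(B^{-1}D)-\log\det(B+D)+\log\det B\big],\qquad\Psi_k=\Phi(B,D)+L^{-6}n_k/N.$$

By Taylor's formula,

$$\Phi(B,D)=\tfrac12\int_0^1(1-s)\operatorname{tr}\big[((B+sD)^{-1}D)^2\big]\,ds.$$

So when $A$ and $B$ are within $1/4$ of $I$ in operator norm, $\Phi$ is comparable to $\|D\|_F^2$. In the same region, its first and second derivatives in $B$, at fixed $D$, are $O(\|D\|_F^2)$. Its mixed second derivative is $O(\|D\|_F)$, and its second derivative in $D$ is $O(1)$. These bounds use the Frobenius norm and do not depend on $d$.

Let $\tau$ be the first time that one of the following occurs:

- $\|D\|_F>L^{-2}$;
- $\|B-I\|_F>L^{-2}$;
- $|Y_B(x)|>1$ for some point $x$ of $S_k$.

**Step 2: contraction.** Fix $k<\tau$ and condition on the past. Let $x$ and $x'$ be the points of $S_k$ and $X_k$ at the chosen index, and let $I_{\rm b}$ indicate a blocked move. The increments are

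$$\delta B=\frac{\hat y\hat y^\top-\hat x'\hat x'^\top}N,\qquad\delta D=\frac{\hat x'\hat x'^\top-\hat x\hat x^\top+I_{\rm b}(\hat x\hat x^\top-\hat y\hat y^\top)}N,\qquad\delta n\le I_{\rm b}-1\{x\ne x'\}.$$

The derivative bounds give

$$\delta\Phi\le\partial_B\Phi[\delta B]+\tfrac12\operatorname{tr}\big[(B^{-1}-A^{-1})\,\delta D\big]+C\|D\|_F^2\|\delta B\|_F^2+C\|\delta D\|_F^2.$$

The increments satisfy

$$\|\mathbb E\,\delta B\|_F\le\frac{C}{NL^2},\qquad\|\delta B\|_F^2\le\frac{C\eta}N,\qquad\|\delta D\|_F^2\le\frac{C\eta}N\big(1\{x\ne x'\}+I_{\rm b}\big).$$

Also $\mathbb E[\hat x'\hat x'^\top-\hat x\hat x^\top]=-D$, and $\operatorname{tr}[(B^{-1}-A^{-1})D]=\operatorname{tr}[B^{-1}DA^{-1}D]\ge c\|D\|_F^2$. Put $\Gamma=Y_A-Y_B$. Since $\eta\le L^{-7}$, these estimates yield

$$N\,\mathbb E\,\delta\Psi\le-c\Psi_k+\mathbb E\big[I_{\rm b}\,(1+\Gamma(x)-\Gamma(y))\big]. \tag{12}$$

By Lemma 3(a), $|Y_A(y)|\le1$ and $|Y_B(y)|\le1$ except with negligible probability. The exceptional draws contribute negligibly to (12), because $|\Gamma(x)-\Gamma(y)|\le CR^2$ on $\mathcal B$.

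For the other draws, (10) shows that the first acceptance condition holds. A blocked move must then violate the second, so $Y_A(x)\le-5$ by (5) and (10). Thus $\Gamma(x)\le-4$, while $\Gamma(y)\ge-2$. These blocked moves therefore contribute negatively to (12). We conclude that, for $k<\tau$,

$$\mathbb E[\Psi_{k+1}\mid\text{past}]\le(1-c/N)\Psi_k+N^{-10}. \tag{13}$$

**Step 3: coalescence.** Take $t=\lceil C_1NL\rceil$ with $C_1$ a large constant. Every point of $S_k$ is a point of $S_0$ or one of the new draws. Given the indices, each new draw is either independent of $X_k$ or one of its points. By Lemma 3(b) and a union bound, the second and third stopping conditions have negligible probability up to time $t$.

Restrict all expectations to the initial event $\|M(X_0)-I\|_F\le L^{-2}$. Then $\mathbb E\Psi_0\le CL^{-6}$, and (13) gives $\mathbb E\Psi_{t\wedge\tau}\le CL^{-6}$. The first stopping condition forces $\Psi_\tau\ge cL^{-4}$. Hence $\mathbb P(\tau\le t)\le CL^{-2}$. Finally, iterating (13) gives

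$$\mathbb P(\tau>t,\ S_t\ne X_t)\le NL^6\,\mathbb E[\Psi_t;\tau>t]\le NL^6\big(Ce^{-ct/N}+tN^{-10}\big)\le1/N.\qquad\square$$

**Proposition 2.** *Every $g\in L^2(\Pi)$ of mean zero satisfies*

$$\|g\|_2^2\le CNL\,\mathcal E_0(g)+CL^6\int_{\text{not tight}}g^2\,d\Pi.$$

*Proof.* Let $W=\tilde P^t-\Pi$, a self-adjoint contraction. Since $1-s^t\le t(1-s)$ on $[-1,1]$,

$$\|g\|_2^2\le t\,\tilde{\mathcal E}(g)+\langle g,Wg\rangle.$$

The signed measure $\Pi(dS)W(S,dS')$ is symmetric. Using $2|g(S)g(S')|\le g(S)^2+g(S')^2$ and Lemma 4, we get $\langle g1_{\mathcal G},Wg1_{\mathcal G}\rangle\le CL^{-2}\|g\|_2^2$. The remaining terms of $\langle g,Wg\rangle$ are at most

$$2\|g\|_2\|g1_{\mathcal G^c}\|_2\le\tfrac12\|g\|_2^2+2\|g1_{\mathcal G^c}\|_2^2.$$

By Lemma 2, tight states outside $\mathcal G$ have $v\ge cL^{-3}$. Lemma 1 therefore gives

$$\|g1_{\mathcal G^c}\|_2^2\le CL^6\Big(\mathcal E_0(g)+\eta\|g\|_2^2+\int_{\text{not tight}}g^2\,d\Pi\Big).$$

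Combine these bounds with (11). Since $L^6\eta\le1/L$, the multiples of $\|g\|_2^2$ can be absorbed on the left. $\square$

## Appendix 4: Proof of adaptation and mixing

**Lemma 5.** *Let $\Pi(\mathcal C)>0$. Suppose $\mathcal E(g)\ge\gamma\|g\|_2^2$ for all mean-zero $g$ vanishing outside $\mathcal C$. Then for every mean-zero $g\in L^2(\Pi)$ there are functions $\tilde g_k$ with*

$$\|\tilde g_k\|_2\le(1-\gamma)^k\|g\|_2,\qquad\|P^kg-\tilde g_k\|_1\le2\sum_{j=0}^k\int_{\mathcal C^c}|P^jg|\,d\Pi.$$

*Proof.* Let $\mathcal Jg=1_{\mathcal C}\,(g-\Pi(g1_{\mathcal C})/\Pi(\mathcal C))$. This is the orthogonal projection onto mean-zero functions vanishing outside $\mathcal C$. Set $\tilde g_k=(\mathcal JP)^k\mathcal Jg$. Since $P$ is positive semidefinite, $\mathcal JP\mathcal J$ has norm at most $1-\gamma$. This proves the first bound.

For mean-zero $g$ we have $|\Pi(g1_{\mathcal C})|\le\|g1_{\mathcal C^c}\|_1$. Hence $\|\mathcal Jg\|_1\le\|g\|_1$ and $\|g-\mathcal Jg\|_1\le2\|g1_{\mathcal C^c}\|_1$. The second bound follows by induction. $\square$

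Under (A3), the density of $S^{(k)}$ with respect to $\Pi$ is $f_k=P^kf_0\le e^{N\Delta}$. For either proposal, (F4) and Markov's inequality give

$$\mathbb P\Big(\frac1N\sum_nU(\theta_n^{(k)})>U^*+4(d+\Delta)\Big)\le e^{N\Delta}2^{Nd}e^{-2N(d+\Delta)}\le e^{-N(d+\Delta)}. \tag{14}$$

The same bound holds under $\Pi$.

*Proof of Theorem 1.* Use standard coordinates and let $\mathcal C=\{S:\max_nU(\theta_n)\le U^*+K\}$. For $S\in\mathcal C$, the points and their mean $m$ have squared norm at most $3K$. By (A2), $m$ is $(R,\eta)$-regular and $|\nabla U(m)|\le2|m|$. So (T1) holds and $\sigma\le6K$, which makes $S$ tight. By Proposition 2, Lemma 5 applies with $\gamma=c/(NL)$.

We next show that the chain stays in $\mathcal C$. Put $\omega=K/(d+\Delta)$, so that $L\log(N/\varepsilon)\le\omega\le N$. By (F4), both $\mathbb P(S^{(0)}\notin\mathcal C)$ and $\Pi(\mathcal C^c)$ are at most $Ne^{\Delta}2^de^{-K/2}\le Ne^{-c\omega}$.

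Suppose $S\in\mathcal C$ and the event in (14) does not occur. Moment matching gives

$$\mathbb E|\theta_{N+1}|^2=N^{-1}\sum_{n\le N}|\theta_n|^2\le12(d+\Delta).$$

By (F1), $|\theta_{N+1}|^2\le K$ with probability at least $1-Ce^{-c\omega}$. In that case the next state lies in $\mathcal C$. A union bound over iterations yields

$$\mathbb P(S^{(j)}\notin\mathcal C)+\Pi(\mathcal C^c)\le\varepsilon N^{-4}\qquad(j\le N^3). \tag{15}$$

(1) By Lemma 2, Pinsker's inequality and (9), tight states satisfy $\|\phi_S-\pi\|_{\rm TV}^2\le C\min(v^2,1)+C\eta^2$. Lemma 1 with $g=\sqrt{f_j}$, together with (15), gives

$$\mathbb E\|\phi_{S^{(j)}}-\pi\|_{\rm TV}^2\le C\mathcal E_0(\sqrt{f_j})+C\eta.$$

By Proposition 1, $\sum_j\mathcal E_0(\sqrt{f_j})\le\mathrm{Ent}(f_0)\le N\Delta$. Averaging over $j$ proves the claim.

(2) Lemma 5 with $g=f_0-1$, together with (15), gives

$$\|f_k-1\|_1\le e^{-\gamma k}e^{N\Delta/2}+\varepsilon\qquad(k\le N^3).$$

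The threshold in the theorem is at most $N^3$, since $\Delta$ and $\log(1/\varepsilon)$ are at most $\sqrt N$. At that threshold the right side is at most $2\varepsilon$. Total variation distance is half the left side and is nonincreasing in $k$.

(3) By (2), at a cost of $4\varepsilon$ we may assume stationarity. Let $g(S)=N^{-1}\sum_nh(\theta_n)-\int h\,d\pi$. Then $|g|\le2$ and $\|g\|_2^2=\mathrm{Var}_\pi(h)/N$. Lemma 5 and (15) give

$$\langle g,P^jg\rangle\le(1-\gamma)^j\|g\|_2^2+\varepsilon\qquad(j\le N^3).$$

The left side is nonincreasing in $j$, so it is at most $2\varepsilon$ for larger $j$. Summing the covariances bounds the mean squared error by $2\|g\|_2^2/(\gamma k_1)+C\varepsilon$. $\square$

## Appendix 5: Proof of the spectral gap

Use the proposal (2). Let $\mathcal X$ be the set of states that have an $(R,\eta)$-regular mean but are not tight. From such a state, a narrow component proposes a much better point, and the widest component makes the worst point removable.

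**Lemma 6.** *From any $S\in\mathcal X$, with probability at least $1/(40\sqrt N)$ the proposal satisfies $\lambda_{N+1}\le N^{-5}\max_{n\le N}\lambda_n$.*

*Proof.* Use local coordinates, let $n$ maximize $U(\theta_n)$, and write $\theta=\theta_{N+1}=\Sigma^{1/2}z$. We first find a component, of scale $s\le1$, under which

$$U(\theta)\le U(\theta_n)-K/2 \tag{16}$$

has probability at least $1/20$.

Suppose (T1) fails. Take $s=2^{-J}$. With probability at least $1/2$, $|z|\le1/(2\sqrt N)$. Then

$$2\theta=N^{-1}\sum_{i\le N}(1+2z_i^\top z)\,\theta_i$$

is a convex combination of the current points. Convexity gives $U(\theta)\le\frac12U(0)+\frac12U(\theta_n)$, which implies (16).

Suppose instead that (T1) holds and (T2) fails. The numbers $b^\top\theta_i$ are at most $K$ and sum to zero, so $50K<\sigma\le NK$. Some available scale $s\le1$ therefore has $50K\le\sqrt s\,\sigma\le100K$. By (8), this component has $\mathbb E|\theta|^2\le4K$. With probability at least $0.15-0.1=1/20$, both $b^\top\theta\le-50K$ and $|\theta|^2\le40K$ hold. Then $U(\theta)\le U(0)-30K+\eta$. This implies (16), since $U(0)\le U(\theta_n)$.

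In both cases we also require $|\hat z|^2\le N$ and $|1+z_n^\top z|\ge1/N$. The first fails with probability at most $(d+1)/N$. The second fails with probability $O(1/N)$, because every centered normal density is at most one on $[-2,-1/2]$. Including the choice of component, all requirements hold with probability at least $1/(40\sqrt N)$.

On this event, (4) gives $1-a/N\ge N^{-4}/2$. Hence

$$\hat\theta_n^\top M(T_{-n})^{-1}\hat\theta_n\le2N^5\le2^{J+1},\qquad\det\Sigma(T_{-n})\le2\det\Sigma(S).$$

Bound $q(\theta_n|T_{-n})$ below by its widest component, and $q(\theta|S)$ above by the peak density of $\mathcal N(\mu,2^{-J}\Sigma)$. Since $K\ge dL^2$,

$$\lambda_{N+1}/\lambda_n\le4\sqrt N\,2^{Jd}e^{-K/2}\le N^{-5}.\qquad\square$$

*Proof of Theorem 2.* Let $I_n'=1\{\lambda_n\le N^{-5}\sum_i\lambda_i\}$. By Lemma 6, (3) and the inequality $g_n^2\le2(g_n-\bar g)^2+2\bar g^2$,

$$\frac1{40\sqrt N}\int_{\mathcal X}g^2d\Pi\le\mathbb E_T\frac1{N+1}\sum_n\lambda_nI_n'g_n^2\le2\mathcal E(g)+4N^{-4}\,\mathbb E_T[\bar\lambda\bar g^2].$$

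The last expectation equals $\langle g,Pg\rangle\le\|g\|_2^2$. Also $q(\cdot|S)\ge\phi_S/2$, so (1) gives $\mathcal E_0\le2\mathcal E$.

Let $g$ have mean zero and vanish on states whose mean is not $(R,\eta)$-regular. Proposition 2 gives

$$\|g\|_2^2\le CNL\,\mathcal E(g)+CL^6\sqrt N\big(\mathcal E(g)+N^{-4}\|g\|_2^2\big),$$

and hence $\|g\|_2^2\le CNL\,\mathcal E(g)$. This proves (1).

For (2), apply Lemma 5 with $\mathcal C=\{S:U(\mu(S))\le U^*+4(d+\Delta)\}$. By convexity and (14),

$$\|f_k-1\|_1\le e^{-ck/(NL)}e^{N\Delta/2}+4(k+1)e^{-N(d+\Delta)}.$$

At the stated threshold, $k\le CN^2L(1+\Delta)$ and both terms are at most $\varepsilon$. Monotonicity of total variation distance handles larger $k$. $\square$

## Appendix 6: Proof of the lower bounds

*Proof of Theorem 3.* By affine invariance, take $\pi=\mathcal N(0,I)$. By enlarging $C$, we may assume $d$ is large. Write $\theta=\theta_{N+1}$ and $r=a/(1-a/N)$, with $a$ as in (4). Since $1/(1-a/N)=1+r/N$, (4) gives

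$$2\log\frac{\lambda_n}{\lambda_{N+1}}\le|\theta_n|^2-|\theta|^2+|\hat z|^2-\Big(1-\frac1N\Big)r. \tag{17}$$

(1) Take $\theta_i=2\sqrt N e_i$ for $i\le d$, and put the other points at zero. Then $|\mu|^2=4d/N\le0.04$ and $\Sigma=4I-\mu\mu^\top$. It follows that $|\theta|^2\ge3|z|^2-1$. Except with probability $Ce^{-cd}$, we have $d/2\le|z|^2\le2d$, and so $|\theta|^2-|\hat z|^2\ge d-2$.

For a point at zero, the right side of (17) is then at most $2-d$. For $n\le d$, deleting $\theta_n$ makes the covariance singular, so $|\hat z_n|^2=N$. Hence $1-a/N\le|\hat z|^2/N\le0.03$ and $r\ge30N$. As $|\theta_n|^2=4N$, the same bound holds.

The probability of leaving this state is therefore at most $CNe^{-cd}$. By dominated convergence, such a bound holds on a small symmetric neighborhood $\mathcal A$ with $0<\Pi(\mathcal A)\le1/2$. The test function $1_{\mathcal A}$ proves the claim.

(2) Let $S\sim\Pi$. By the polar decomposition of a Gaussian matrix, $(z_1,\dots,z_N)$, $\mu$ and $\Sigma$ are independent. Moreover $\mu\sim\mathcal N(0,I/N)$, the matrix $N\Sigma$ is Wishart with $N-1$ degrees of freedom, and $|z_n|^2/(N-1)\sim\mathrm{Beta}(d/2,(N-1-d)/2)$.

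Fix $n$. Except with probability $Ce^{-cd}$,

$$d/2\le|z_n|^2\le2d,\qquad|z|^2\le2d,\qquad|\hat z_n^\top\hat z|\le d/10.$$

Then $a\ge d/3$, $\ r\le N$, and $r\ge a+a^2/N\ge|\hat z_n|^2+d^2/(10N)$. So (17) gives

$$2\log\frac{\lambda_n}{\lambda_{N+1}}\le\big(|\theta_n|^2-|z_n|^2\big)-\big(|\theta|^2-|z|^2\big)+1-\frac{d^2}{10N}.$$

For a fixed $w$ with $|w|^2\le2d$, expand

$$|\mu+\Sigma^{1/2}w|^2=w^\top\Sigma w+2\mu^\top\Sigma^{1/2}w+|\mu|^2.$$

The first term has law $|w|^2\chi^2_{N-1}/N$. Given $\Sigma$, the second is centered normal with variance $4w^\top\Sigma w/N$. The third has law $\chi^2_d/N$. By the chi-squared and normal tail bounds, the sum is within $1+d^2/(50N)$ of $|w|^2$, except with probability $Ce^{-cd^2/N}$.

Apply this conditionally to $w=z_n$ and $w=z$. We obtain $\mathbb E\min(1,\lambda_n/\lambda_{N+1})\le Ce^{-cd^2/N}$. Summing over $n$ bounds the acceptance probability.

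Finally, let $q_0$ be $\pi$ conditioned on a set $E$ of probability $1-1/N$. Then $\Delta\le2/N$ and $f_k\le4$ for all $k$. The probability of any acceptance in $k$ iterations is thus at most $CkNe^{-cd^2/N}$. Without an acceptance the state stays in $E^N$, and $\Pi(E^N)\le1/e$. This gives the total variation bound. $\square$
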